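# THE EXACT EXCITATION THRESHOLD FOR SPARSE IDENTIFICATION OF STOCHASTIC SYSTEMS BY $L_\gamma$ REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much excitation least squares with an $L_\gamma$ penalty, $0<\gamma<1$, needs in order to find the zero parameters of a stochastic system under arbitrary feedback. Let $a_n$ and $b_n$ be the smallest and largest eigenvalues of the information matrix. If $\liminf a_n/(b_n^\gamma\log^{1-\gamma}b_n)$ exceeds an explicit constant $K^*$, the suitably tuned estimator finds the zero set after finitely many observations, almost surely. For every smaller positive value there is a feedback system on which all choices of the penalty parameter fail. For the adaptively weighted penalty with weight exponent $\mu$, the sharp order is obtained by replacing $\gamma$ with $\gamma/(1+\mu)$. Applications are given to Hammerstein systems, self-tuning regulators and models with a growing number of regressors.

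**Key words.** Stochastic system, sparse identification, bridge estimator, excitation condition, almost sure set convergence.

**MSC codes.** 93E12, 93E24, 62J07

## 1. Introduction

Many models of dynamic systems contain far more candidate terms than contributing ones. Deciding which coefficients vanish is harder in closed loop, because the regressors depend on past noise and may be excited very unevenly in different directions.

For parameter estimation the benchmark is due to Lai and Wei [7]. Least squares (LS) is strongly consistent when $\log b_n=o(a_n)$, where $a_n$ and $b_n$ are the extreme eigenvalues of the information matrix. For variable selection with deterministic regressors, the $L_\gamma$ or bridge estimator was analysed by Knight and Fu [6] and by Huang, Horowitz and Ma [5], and the adaptive LASSO by Zou [13].

For feedback systems, Zhao, Yin and Bai [12] proved almost sure recovery of the zero set by an adaptive LASSO when $b_n^{2/3}\log^{1/3}b_n=o(a_n)$. Wang and Zhu [9] obtained it under the Lai–Wei condition by abandoning the penalty and thresholding the LS estimate. Guo, Wang, Zhao and Zhang [3] treated the $L_\gamma$ penalty. Their main result, Theorem 3.10, gives recovery with probability tending to one. When the eigenvalues grow at deterministic rates, its hypotheses force
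$$a_n\gg b_n^{(3-\gamma)/(4-2\gamma)}. \tag{1.1}$$

**Motivation of this work.** The exponent in (1.1) exceeds $3/4$ for every $\gamma$, which is far from the Lai–Wei condition. Since the results above give only sufficient conditions, they do not tell how much of this gap is caused by the penalty. They also leave open whether the unweighted estimator recovers the zero set almost surely. This paper answers both questions.

- Suppose that $\theta$ has $q$ non-zero entries and that the noise has asymptotic conditional variance $\sigma^2$. The critical excitation for the $L_\gamma$ estimator is $K^*b_n^\gamma\log^{1-\gamma}b_n$, where
$$K^*=\frac{\gamma^{2+\gamma}(2-\gamma)^{2-\gamma}}{4^\gamma}\big[(1-\gamma)(q-1)\sigma^2\big]^{1-\gamma}\sum_{\theta(j)\ne0}|\theta(j)|^{2\gamma-2}. \tag{1.2}$$
Above this level, set convergence holds almost surely under the noise assumption of [3]. Below it, even convergence in probability can fail for every tuning (Theorem 3.4).
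- For the weighted algorithm of [3], the sharp order is $b_n^\rho\log^{1-\rho}b_n$ with $\rho=\gamma/(1+\mu)$ (Theorem 4.1). In particular, the exponent $2/3$ of [12] is lowered to the optimal value $1/2$.
- The sufficient condition is extended, in order of magnitude, to a varying exponent and a growing number of regressors. The latter setting was posed as a problem in [3].

Section 2 states the problem. Sections 3 and 4 treat the unweighted and weighted algorithms. Section 5 contains the applications, and Section 6 concludes.

**Notation.** $\|\cdot\|$ is the Euclidean norm and $v(j)$ is the $j$th entry of $v$. We write $x_n\sim y_n$ if $x_n/y_n\to1$. The symbols $O$ and $o$ refer to a fixed sample path, on which their constants may depend.

## 2. Problem formulation

Let $\{\mathcal F_k\}$ be a filtration and let
$$y_{k+1}=\theta^T\varphi_k+w_{k+1},\qquad k\ge1, \tag{2.1}$$
where $\varphi_k\in\mathbb R^p$ is $\mathcal F_k$-measurable. Order the coordinates so that the zero set of $\theta$ is $A^*=\{q+1,\dots,p\}$, with $1\le q<p$. Write $v=v^{(1)}+v^{(2)}$, where $v^{(1)}$ is supported on $\{1,\dots,q\}$ and $v^{(2)}$ on $A^*$. Put
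$$P_n=\sum_{k=1}^n\varphi_k\varphi_k^T,\qquad M_n=\sum_{k=1}^n\varphi_kw_{k+1},\qquad \|v\|_n^2=v^TP_nv,$$
$$a_n=\lambda_{\min}(P_n),\qquad b_n=\lambda_{\max}(P_n),\qquad L_n=\log b_n.$$

**Problem.** Find the growth of $a_n$ relative to $b_n$ that guarantees *set convergence*, meaning that the zero set of the estimate equals $A^*$ for all large $n$.

**Assumptions.**

**(A1)** $\{w_k,\mathcal F_k\}$ is a martingale difference sequence, and $\sup_kE[|w_{k+1}|^{2+\delta}\mid\mathcal F_k]<\infty$ a.s. for some $\delta>0$.

**(A2)** $a_n\to\infty$ a.s.

Define $\sigma^2=\limsup_kE[w_{k+1}^2\mid\mathcal F_k]$, which is a.s. finite by (A1).

*Remark 2.1.* The noise estimates below hold outside a null set that does not depend on the penalty parameter, and the remaining arguments are pathwise. The penalty parameter may therefore depend on the data in any way.

## 3. The $L_\gamma$ algorithm and its excitation threshold

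### 3.1. The algorithm

For use in both Sections 3 and 4, consider the criterion with positive weights
$$J_n(\beta)=\sum_{k=1}^n(y_{k+1}-\beta^T\varphi_k)^2+\lambda_n\sum_{j=1}^p\omega_n(j)|\beta(j)|^\gamma. \tag{3.1}$$
At $\beta=\theta+h$, the first sum equals $\|h\|_n^2-2M_n^Th$ plus a term free of $h$.

**Algorithm 3.1** ([3]). Fix $0<\gamma<1$, choose $\lambda_n>0$ and set $\omega_n(j)=1$. Return a global minimizer $\beta_n$ of (3.1) and its zero set $A_n^*$.

Let $g(j)=\gamma\,\mathrm{sign}(\theta(j))|\theta(j)|^{\gamma-1}$ for $j\le q$, and $g(j)=0$ otherwise. Define
$$G=\|g\|,\qquad \nu_n^2=\sigma^2(q-1)\log\frac{b_n}{a_n},\qquad C_\gamma=\tfrac12(1-\gamma)^{1-\gamma}\gamma^{\gamma/2}(2-\gamma)^{\gamma/2-1},$$
$$R_n(\lambda)=2\nu_n+\frac{G\lambda}{\sqrt{a_n}},\qquad \Gamma_n(\lambda)=C_\gamma b_n^{\gamma/2}R_n(\lambda)^{2-\gamma},\qquad r_n=\sqrt{L_n}+\frac{\lambda_n}{\sqrt{a_n}}.$$
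Differentiation gives
$$C_\gamma=\sup_{\alpha>0}\tfrac12\alpha^{1-\gamma}\big(\sqrt{1+\alpha^2}-\alpha\big)=\sup_{\alpha>0}\tfrac12\alpha^{1-\gamma}\big(\sqrt{\gamma(2-\gamma)}-\gamma\alpha\big), \tag{3.2}$$
both suprema being attained at $\alpha=(1-\gamma)/\sqrt{\gamma(2-\gamma)}$. Formula (3.2) also holds for $\gamma=1$, with $C_1=1/2$.

**Assumption (A3).** Almost surely,

(a) $\lambda_n=o(a_n)$ and $b_n^{\gamma/2}L_n^{1-\gamma/2}=O(\lambda_n)$;

(b) $\limsup_n\Gamma_n(\lambda_n)/\lambda_n<1$.

### 3.2. Theoretical properties

We first refine the martingale estimate of [7] so that a regularizing matrix can be chosen after the data are seen. Bounds involving the condition number appear in [10]. Here we need the exact coefficient $(q-1)\sigma^2$ under (A1) alone.

**LEMMA 3.1.** *Under (A1) and (A2), almost surely and uniformly in $v\in\mathbb R^p$,*
$$|M_n^Tv|\le O(\sqrt{L_n})\|v\|_n,\qquad \|M_n\|=o(\sqrt{b_nL_n}), \tag{3.3}$$
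$$|M_n^Tv|\le\big(\nu_n+o(\sqrt{L_n})\big)\|v\|_n+O(\sqrt{b_n})\|v^{(2)}\|. \tag{3.4}$$

*Proof.* For positive definite $D$, let $V_n(D)=M_n^T(D+P_n)^{-1}M_n$ and $\Lambda_n(D)=\log\det(I+D^{-1}P_n)$. We claim that a.s.
$$V_n(D)\le\sigma^2\Lambda_n(D)+o(L_n), \tag{3.5}$$
uniformly over diagonal $D$ with entries in $[1/b_n,b_n]$. We may assume $\delta\le2$.

**Step 1: a fixed matrix.** Suppose first that $E[w_{k+1}^2\mid\mathcal F_k]\le s$ and $E[|w_{k+1}|^{2+\delta}\mid\mathcal F_k]\le B$ for constants $s,B$. Fix $D$ and set
$$d_k=\varphi_k^T(D+P_k)^{-1}\varphi_k\in[0,1),\qquad u_k=\varphi_k^T(D+P_k)^{-1}M_{k-1}.$$
As in [7], the matrix inversion formula gives
$$V_k-V_{k-1}=d_kw_{k+1}^2+2u_kw_{k+1}-\frac{u_k^2}{1-d_k},\qquad d_k\le-\log(1-d_k)=\Lambda_k-\Lambda_{k-1}.$$
Hence
$$V_n\le s\Lambda_n+\sum_{k\le n}(2u_kw_{k+1}-u_k^2)+\sum_{k\le n}d_k\big(w_{k+1}^2-E[w_{k+1}^2\mid\mathcal F_k]\big).$$

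The Dubins–Savage inequality [2] states that martingale differences $X_k$ with conditional variances $v_k$ satisfy
$$\mathrm P\Big(\exists n:\ \sum_{k\le n}X_k\ge x+\alpha\sum_{k\le n}v_k\Big)\le\frac1{1+\alpha x}\qquad(\alpha,x>0).$$
With $\alpha=1/(4s)$, the first sum ever exceeds $x$ with probability at most $4s/x$.

In the second sum insert the $\mathcal F_k$-measurable factor $1\{\Lambda_k\le U\}$. The moments of order $1+\delta/2$ of the increments then sum to at most $CU$. The Burkholder–Davis–Gundy and Markov inequalities yield
$$\mathrm P\big(\exists n:\ \Lambda_n(D)\le U,\ V_n(D)>s\Lambda_n(D)+2x\big)\le\frac{4s}x+\frac{CU}{x^{1+\delta/2}}, \tag{3.6}$$
with $C$ independent of $D$, $U$ and $x$.

**Step 2: uniformity.** Fix an integer $H\ge1$ and put $x_m=2^m/H$. Let $\mathcal D_m$ consist of the $(2H+1)^p$ diagonal matrices with entries $e^{ix_m}$, $i=-H,\dots,H$. With $x=x_m$ and $U=3p2^m$, the bounds (3.6) are summable over $m$ and $D\in\mathcal D_m$. So a.s. only finitely many of these events occur.

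If $2^{m-1}\le L_n<2^m$, round the entries of $D$ down to obtain $D'\in\mathcal D_m$. Then $\Lambda_n(D')\le U$ and $\Lambda_n(D')\le\Lambda_n(D)+px_m$. For large $n$,
$$V_n(D)\le V_n(D')\le s\Lambda_n(D)+2(sp+2)L_n/H.$$
Since $H$ is arbitrary, (3.5) holds with $s$ in place of $\sigma^2$.

**Step 3: localization.** For rational $s>0$ and integer $B$, replace $w_{k+1}$ by zero whenever one of the conditional moment bounds of Step 1 fails. Steps 1 and 2 apply to each of these countably many sequences. On almost every path, if $s>\sigma^2$ and $B$ is large, only finitely many terms are changed. This changes $\sqrt{V_n(D)}$ by $O(a_n^{-1/2})$, uniformly in $D$. As $\Lambda_n(D)=O(L_n)$ uniformly, letting $s\downarrow\sigma^2$ proves (3.5).

**Step 4: choice of $D$.** The choices $D=a_nI$ and $D=b_nI$ give (3.3). For (3.4), let $a'\in[a_n,b_n]$ be the smallest eigenvalue of the leading $q\times q$ block of $P_n$. Give $D$ the entries $a'/L_n$ for $j\le q$ and $b_n/L_n$ for $j>q$. Fischer's determinant inequality gives
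$$\Lambda_n(D)\le(q-1)\log(b_n/a_n)+p\log(1+L_n).$$
Moreover,
$$L_n\,v^TDv\le\|v^{(1)}\|_n^2+b_n\|v^{(2)}\|^2\le2\|v\|_n^2+3b_n\|v^{(2)}\|^2.$$
Now (3.4) follows from (3.5) and $|M_n^Tv|^2\le V_n(D)(\|v\|_n^2+v^TDv)$. ∎

Call $\beta$ *stationary* if $\partial J_n/\partial\beta(j)=0$ whenever $\beta(j)\ne0$. Every local minimizer is stationary. Let
$$\mathcal U=\{\beta:\ |\beta(j)-\theta(j)|<|\theta(j)|/2\ \text{ for all }j\le q\}.$$

**LEMMA 3.2.** *Assume (A1) and (A2). Let $0<\gamma\le1$, and let $\omega_n(j)=O(1)$ for $j\le q$. The following hold almost surely.*

*(i) Every global minimizer $\theta+h$ of $J_n$ satisfies $\|h\|_n=O(r_n)$.*

*(ii) If $\theta+h\in\mathcal U$ is stationary and $h(j)\ne0$ for some $j>q$, then*
$$\lambda_n\omega_n(j)|h(j)|^\gamma=O(r_n^2),\qquad \lambda_n\omega_n(j)|h(j)|^{\gamma-1}=O(\sqrt{b_n}\,r_n). \tag{3.7}$$

*(iii) Suppose that $L_n+\lambda_n=o(a_n)$ and $b_n^{\gamma/2}r_n^{2-\gamma}=o(\lambda_n\min_{j>q}\omega_n(j))$. Then for large $n$ there is exactly one stationary point in $\mathcal U$. It is the global minimizer, and its zero set is $A^*$.*

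*Proof.* (i) For $j\le q$ we have $|\theta(j)|^\gamma-|\theta(j)+h(j)|^\gamma\le|\theta(j)|^{\gamma-1}|h(j)|$. Thus $J_n(\theta+h)\le J_n(\theta)$ and (3.3) give
$$\|h\|_n^2\le2M_n^Th+O(\lambda_n)\|h\|\le O(r_n)\|h\|_n.$$

(ii) Multiply each stationarity equation by $h(j)$ and add. This gives
$$2\|h\|_n^2+\gamma\lambda_n\sum_{j>q}\omega_n(j)|h(j)|^\gamma\le2M_n^Th+O(\lambda_n)\|h\|\le O(r_n)\|h\|_n.$$
Hence $\|h\|_n=O(r_n)$, and the first bound follows. The $j$th equation gives the second:
$$\gamma\lambda_n\omega_n(j)|h(j)|^{\gamma-1}=2|(M_n-P_nh)(j)|=O(\sqrt{b_n}\,r_n).$$

(iii) Since $r_n/\sqrt{a_n}\to0$, global minimizers eventually lie in $\mathcal U$. Raising the bounds (3.7) to the powers $1-\gamma$ and $\gamma$ and multiplying gives $\lambda_n\omega_n(j)=O(b_n^{\gamma/2}r_n^{2-\gamma})$, contrary to the hypothesis. So stationary points in $\mathcal U$ eventually vanish on $A^*$. On the convex set $\{\beta\in\mathcal U:\beta^{(2)}=0\}$, the Hessian of $J_n$ is at least $(2a_n-O(\lambda_n))I$. This proves uniqueness. ∎

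Part (iii) already gives the correct order. The next theorem gives the constant.

**THEOREM 3.3.** *Under (A1)–(A3), almost surely $A_n^*=A^*$ for all large $n$, and*
$$\|\beta_n-\theta\|=O\big(\sqrt{L_n/a_n}+\lambda_n/a_n\big)\to0.$$

*Proof.* Fix a path and drop the index $n$, except in $\|\cdot\|_n$. By (A3), $L=o(a)$ and $b^{\gamma/2}r^{2-\gamma}=O(\lambda)$. Lemma 3.2(i) gives the rate for $h=\beta_n-\theta$.

Suppose that $h^{(2)}\ne0$ along a subsequence, and work along it. Put $x=\sqrt b\,\|h^{(2)}\|$ and $R=R_n(\lambda_n)=O(r)$. By (3.7) and $\gamma<1$, the ratio $x/r$ is bounded away from zero and infinity. Consequently
$$r^2=O(\lambda b^{-\gamma/2}x^\gamma),\qquad \|h^{(2)}\|_n\le x=O(r),\qquad M^Th^{(2)}=o(r^2), \tag{3.8}$$
where the last estimate uses (3.3).

We compare $\beta_n$ with $\theta+th^{(1)}$, where
$$\eta=\frac x{\sqrt{R^2+x^2}},\qquad t=\frac{1-\eta}{1+\eta},\qquad v=h^{(1)}+\frac{h^{(2)}}{1-t^2}.$$
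Since $\eta$ is bounded away from zero, so is $1-t^2$. Therefore $\|v\|_n$ and $\sqrt b\,\|v^{(2)}\|$ are $O(r)$. By (3.4), (3.8) and $|g^Tv|\le G\|v\|_n/\sqrt a$,
$$(2M-\lambda g)^Th^{(1)}=(2M-\lambda g)^Tv+o(r^2)\le R\|v\|_n+o(r^2). \tag{3.9}$$
Completing the square gives
$$\|h\|_n^2-t^2\|h^{(1)}\|_n^2=(1-t^2)\|v\|_n^2-\frac{t^2}{1-t^2}\|h^{(2)}\|_n^2. \tag{3.10}$$

Expand the penalty on the first $q$ coordinates about $\theta$. The Taylor remainder is $O(\lambda\|h\|^2)=O(\lambda r^2/a)=o(r^2)$. Also $\sum_{j>q}|h(j)|^\gamma\ge\|h^{(2)}\|^\gamma$. Thus $J(\theta+h)\le J(\theta+th^{(1)})$, together with (3.8)–(3.10), implies
$$\begin{aligned}
\lambda b^{-\gamma/2}x^\gamma
&\le(1-t)R\|v\|_n-(1-t^2)\|v\|_n^2+\frac{t^2x^2}{1-t^2}+o(r^2)\\
&\le\frac{\eta R^2}4+\frac{(1-\eta)^2x^2}{4\eta}+o(r^2)\\
&=\frac x2\big(\sqrt{R^2+x^2}-x\big)+o(r^2)\\
&\le C_\gamma R^{2-\gamma}x^\gamma+o(r^2).
\end{aligned}$$
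The second line maximizes over $\|v\|_n$, and the last uses (3.2). Dividing by the left side and using (3.8), we obtain $1\le\Gamma_n(\lambda_n)/\lambda_n+o(1)$. This contradicts (A3)(b).

Hence $h^{(2)}=0$ eventually. The other entries of $\beta_n$ are eventually non-zero because $\beta_n\to\theta$. ∎

We now optimize over $\lambda_n$. Put $\bar\nu_\rho=\sigma\sqrt{(q-1)(1-\rho)}$ and
$$K_n=\frac{a_n}{b_n^\gamma L_n^{1-\gamma}},\qquad \Psi(t)=\frac{C_\gamma^2(2\bar\nu_\gamma+Gt)^{4-2\gamma}}{t^2}.$$
Then $\inf_{t>0}\Psi(t)$ equals the constant $K^*$ in (1.2). If $\bar\nu_\gamma>0$, the infimum is attained at $t^*=2\bar\nu_\gamma/((1-\gamma)G)$.

**THEOREM 3.4 (exact threshold).** *Let $0<\gamma<1$.*

*(i) Assume (A1), (A2) and $\liminf K_n>K^*$ a.s. Let $\lambda_n\sim t\sqrt{a_nL_n}$, where $t>0$ satisfies $\Psi(t)<\liminf K_n$. Then almost surely $A_n^*=A^*$ for all large $n$, and $\|\beta_n-\theta\|=O(\sqrt{L_n/a_n})$.*

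*(ii) Let $\theta$ be any vector with $2\le q<p$, let $\sigma>0$, and let $0<K<K^*$. There are a system (2.1), with i.i.d. $N(0,\sigma^2)$ noise and a.s. bounded regressors, and deterministic times $n_m\to\infty$, such that almost surely:*

- *$\liminf K_n=K$;*
- *for all large $m$ and every value of $\lambda_{n_m}>0$, no output of Algorithm 3.1 at time $n_m$ has zero set $A^*$.*

*Proof of (i).* Since $\liminf K_n>0$, (A3)(a) holds, and $\log(b_n/a_n)\le(1-\gamma)L_n$ eventually. Thus $R_n(\lambda_n)\le(2\bar\nu_\gamma+Gt+o(1))\sqrt{L_n}$, and
$$\Gamma_n(\lambda_n)/\lambda_n\le(1+o(1))\sqrt{\Psi(t)/K_n}.$$
So (A3)(b) holds and Theorem 3.3 applies. ∎

Part (ii) is proved in Section 3.3.

*Remark 3.5.* If $K_n\to\infty$, the choice $\lambda_n=\sqrt{a_nL_n}$ works and involves no unknown quantity. Lemma 3.2(iii) also applies in this case. Let $\theta_n$ be the LS estimate. If $J_n(\beta)\le J_n(\theta_n)$, then $\|\beta-\theta_n\|_n^2=O(\lambda_n)=o(a_n)$, so $\beta\in\mathcal U$ for large $n$. Hence, for large $n$, any descent method that starts at $\theta_n$ and converges to a stationary point finds the global minimizer.

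Asymptotic normality costs one more logarithm.

**COROLLARY 3.6.** *Assume (A1), (A2) and $b_n^\gamma L_n^{2-\gamma}=o(a_n)$ a.s., and take $\lambda_n=(a_nb_n^\gamma L_n^{2-\gamma})^{1/4}$. Let $\theta_n^o$ be the LS estimate constrained to vanish on $A^*$. Then almost surely $A_n^*=A^*$ eventually and $\|\beta_n-\theta_n^o\|_n\to0$. In particular, $P_n^{1/2}(\beta_n-\theta)$ inherits any limit law of $P_n^{1/2}(\theta_n^o-\theta)$.*

*Proof.* Here $\lambda_n=o(\sqrt{a_n})$ and $b_n^{\gamma/2}L_n^{1-\gamma/2}=o(\lambda_n)$, so Lemma 3.2(iii) applies. Subtracting the normal equations of $\theta_n^o$ from the stationarity equations of $\beta_n$ gives $\|\beta_n-\theta_n^o\|_n=O(\lambda_n/\sqrt{a_n})$. ∎

### 3.3. A feedback system attaining the threshold

The feedback rule (3.11) below is adapted from the example of Lai and Wei [7] in which LS is inconsistent; see also [8]. We use it to align the noise error with the bias caused by the penalty. One redundant regressor is then placed so that it can absorb both.

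Fix $0<\gamma\le1$, $0<\rho<1$, $K>0$ and $2\le q<p$, and let the noise be i.i.d. $N(0,\sigma^2)$ with $\sigma>0$. Let $f_0,\dots,f_{q-1}$ be an orthonormal basis of the span of the first $q$ coordinate vectors. For $q\le i<p$, let $f_i$ be the $(i+1)$th coordinate vector. Put $\Phi(t)=Kt^\rho\log^{1-\rho}t$ and $\vartheta=(2-\gamma)/\gamma$.

A *block* consists of $N$ rounds and has the parameters
$$\ell=\log N,\quad F=\Phi(N),\quad \nu=\bar\nu_\rho\sqrt\ell,\quad c=\frac{\sqrt F}\nu,\quad \tau=\sqrt{\frac{\vartheta F}N},\quad k_0=\lceil F\rceil,\quad k_1=\Big\lceil\frac F\ell\Big\rceil.$$
In round $k$ the system receives the $p$ regressors
$$1\{k\le k_1\}f_0,\qquad f_i+x_{i,k}f_0\quad(1\le i<p).$$
Denote the accompanying noise terms by $\varepsilon_{0,k},\dots,\varepsilon_{p-1,k}$. A bar denotes the average over rounds $1,\dots,k$ of the block.

Set $x_{p-1,k}=\tau$, and $x_{i,k}=0$ for $q\le i<p-1$. For $1\le i<q$ set
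$$x_{i,k}=0\quad(k\le k_0),\qquad x_{i,k}=\bar x_{i,k-1}-c\,\bar\varepsilon_{i,k-1}\quad(k>k_0). \tag{3.11}$$
For the given $\theta$, this is a function of past regressors and outputs.

For $h\in\mathbb R^p$ put $z=f_0^Th$ and $\xi_i=f_i^Th+\bar x_{i,k}z$. The first $k$ rounds contribute
$$s_kz^2+k\sum_{i\ge1}\xi_i^2\quad\text{to }\|h\|_n^2,\qquad\quad \zeta_kz+k\sum_{i\ge1}\bar\varepsilon_{i,k}\xi_i\quad\text{to }M_n^Th, \tag{3.12}$$
where
$$s_k=\min(k,k_1)+\sum_{i=1}^{q-1}\sum_{l\le k}(x_{i,l}-\bar x_{i,k})^2,\qquad 
\zeta_k=\sum_{l\le\min(k,k_1)}\varepsilon_{0,l}+\sum_{i=1}^{q-1}\sum_{l\le k}(x_{i,l}-\bar x_{i,k})\varepsilon_{i,l}.$$

The system runs blocks of sizes $N_1,N_2,\dots$ in succession. Block $m$ ends at time $n_m=p(N_1+\dots+N_m)$. Below, the block parameters refer to $N=N_m$.

**LEMMA 3.7.** *The sizes can be chosen so that $n_{m-1}\le\log N_m$ and, almost surely as $m\to\infty$,*
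$$s_N\sim F,\qquad \zeta_N\sim\nu\sqrt F,\qquad \max_{i,k}|x_{i,k}|\to0,\qquad N\bar\varepsilon_{p-1,N}=o(\sqrt{N\ell}). \tag{3.13}$$
*Moreover, $b_{n_m}\sim N$, $a_{n_m}\sim F$ and $\liminf_na_n/\Phi(b_n)=1$ a.s.*

*Proof.* **Step 1: one block.** Any two sequences satisfy
$$\sum_{l\le k}(x_l-\bar x_k)(e_l-\bar e_k)=\sum_{l=2}^k\tfrac{l-1}l(x_l-\bar x_{l-1})(e_l-\bar e_{l-1}).$$
Put $T_k=\sum_{i=1}^{q-1}\sum_{k_0<l\le k}\frac{l-1}l\bar\varepsilon_{i,l-1}^2$. By (3.11), $s_k=\min(k,k_1)+c^2T_k$ and
$$\zeta_N=cT_N-c\sum_{i=1}^{q-1}\sum_{k_0<l\le N}\tfrac{l-1}l\bar\varepsilon_{i,l-1}\varepsilon_{i,l}+\sum_{l\le k_1}\varepsilon_{0,l}.$$

We have $ET_k=\sigma^2(q-1)\sum_{k_0<l\le k}1/l$. Also $\mathrm{Var}\,T_k=O(\ell)$, because $\mathrm{Cov}(\bar\varepsilon_{i,j}^2,\bar\varepsilon_{i,l}^2)=2\sigma^4/l^2$ for $j\le l$. Let $k_2=\lfloor Ne^{-\sqrt\ell}\rfloor$. As $N\to\infty$, Chebyshev's inequality gives $T_{k_2}/\nu^2\to1$ and $T_N/\nu^2\to1$ in probability. The last two terms of $\zeta_N$ are centred and have variance $O(F)$.

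For $1\le i<q$ and $k>k_0$ we have $\bar x_{i,k}-\bar x_{i,k-1}=-c\bar\varepsilon_{i,k-1}/k$. Hence
$$\max_k|x_{i,k}|\le c\sum_{l\ge k_0}\frac{|\bar\varepsilon_{i,l}|}l+c\max_{l\ge k_0}|\bar\varepsilon_{i,l}|.$$
By Doob's inequality for the reverse martingale $\bar\varepsilon_{i,l}$, the right side has expectation $O(c/\sqrt{k_0})=O(\ell^{-1/2})$. Finally, $\tau\to0$ and $\sqrt N\bar\varepsilon_{p-1,N}$ is $N(0,\sigma^2)$.

Thus (3.13) and $s_{k_2}\sim F$ hold in probability. The law of a block depends only on its size. By the Borel–Cantelli lemma, these relations hold a.s. if $N_m$ grows fast enough, and we may also require $n_{m-1}\le\log N_m$.

**Step 2: eigenvalues.** Each round adds $I+o(1)$ or $I-f_0f_0^T+o(1)$ to $P_n$, so $b_n\sim n/p$. Suppose that $k$ rounds of block $m$ are complete at time $n$, and let $N'=N_{m-1}$. Then $b_n\sim N'+k$. The map $h\mapsto(z,\xi)$ is within $o(1)$ of an isometry. Applying (3.12) to blocks $m-1$ and $m$ gives
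$$a_n\ge(1-o(1))\big(\Phi(N')+\min(k,s_k)\big).$$
There are three cases.

- If $k\le k_1$, the minimum is $k$, and $\Phi(N'+k)\le\Phi(N')+k$ for large $m$.
- If $k_1<k\le k_2$, the minimum is at least $k_1$, and $\Phi(N'+k)\le\Phi(2k_2)=o(k_1)$.
- If $k>k_2$, the minimum is $(1+o(1))F$, and $\Phi(N'+k)\le(1+o(1))F$.

Hence $\liminf a_n/\Phi(b_n)\ge1$. At time $n_m$ the earlier blocks contribute a matrix of norm $O(\ell)$, so (3.12) gives $a_{n_m}\sim F\sim\Phi(b_{n_m})$. ∎

The next lemma shows that the constant in (A3)(b) cannot be improved.

**LEMMA 3.8.** *Let $\omega_n(j)\to\omega(j)>0$ for $j\le q$, with deterministic limits. Multiply $g(j)$ by $\omega(j)$ in the definitions of $g$, $G$ and $\Gamma_n$, and take $f_0=-g/G$ in the construction. On almost every path the following holds.*

*Suppose that, along a subsequence of $\{n_m\}$, global minimizers of $J_n$ have zero set $A^*$ and converge to $\theta$. Then along that subsequence*
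$$\lambda_n\omega_n(p)\ge(1-o(1))\Gamma_n(\lambda_n). \tag{3.14}$$
*For Algorithm 3.1, convergence to $\theta$ need not be assumed.*

*Proof.* Write $\beta=\theta+h$ for the minimizer, $\lambda=\lambda_n$, $z=f_0^Th$ and $W=N\bar\varepsilon_{p-1,N}$. Let
$$v=f_0-\sum_{i=1}^{q-1}\bar x_{i,N}f_i,$$
so that $v\to f_0$. By (3.12), at the point $\beta+tv+uf_{p-1}$ the residual sum of squares of the last block equals
$$s_N(z+t)^2-2\zeta_N(z+t)+N\big(\tau(z+t)+u\big)^2-2W\big(\tau(z+t)+u\big) \tag{3.15}$$
plus a term free of $(t,u)$. The earlier blocks contribute a quadratic whose gradient and Hessian are $O(\ell)$ on bounded sets, by $n_{m-1}\le\ell$ and the strong law of large numbers.

**Step 1: proof of (3.14).** Put $R=2\nu+G\lambda/\sqrt F$. The derivative of $J_n$ in $t$ vanishes at $(0,0)$, so
$$2(s_N+\vartheta F)z=2\zeta_N+2W\tau+(1+o(1))G\lambda+O(\ell).$$
By (3.13) and $1+\vartheta=2/\gamma$, this gives $z\sim\gamma R/(4\sqrt F)$. Since $z\to0$, we have $R=o(\sqrt F)$ and $\lambda=o(F)$.

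Fix $\alpha>0$ and take
$$u=-\frac{\alpha R}{\sqrt N},\qquad t=\frac{\sqrt\vartheta}{1+\vartheta}\,\frac{\alpha R}{\sqrt F}.$$
The terms linear in $t$ cancel by stationarity. Minimality of $\beta$ therefore gives
$$\begin{aligned}
0&\le s_Nt^2+N(\tau t+u)^2+2(N\tau z-W)u+\lambda\omega_n(p)|u|^\gamma+O\big((\lambda+\ell)t^2+\ell|u|\big)\\
&=\tfrac12\big(\gamma\alpha^2-\alpha\sqrt{\gamma(2-\gamma)}\big)R^2+\lambda\omega_n(p)N^{-\gamma/2}(\alpha R)^\gamma+o(R^2).
\end{aligned}$$
Divide by $\alpha^\gamma R^2$, take the lower limit, and optimize over $\alpha$ using (3.2). This yields
$$\lambda\omega_n(p)\ge(1-o(1))C_\gamma N^{\gamma/2}R^{2-\gamma}.$$
Since $b_n\sim N$, $a_n\sim F$ and $\nu_n\sim\nu$, this is (3.14).

**Step 2: convergence for Algorithm 3.1.** Suppose that $\|h\|$ stays away from zero along a further subsequence. Lemma 3.2(i) gives $F=O(\lambda)$. From $J_n(\beta)\le J_n(\theta)$ and (3.3),
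$$\lambda\sum_j|\beta(j)|^\gamma\le\lambda\sum_j|\theta(j)|^\gamma+O(\ell),$$
so $\beta$ is bounded. The second derivative of $J_n$ in the direction $v$ is non-negative. Hence
$$\lambda\gamma(1-\gamma)\sum_{j\le q}v(j)^2|\beta(j)|^{\gamma-2}\le2\|v\|_n^2=O(F),$$
and so $\lambda=O(F)$.

Lemma 3.2(i) and (3.12) now give $N\sum_i\xi_i^2=O(F)$. Thus $h=zf_0+o(1)$, and $|z|$ is bounded away from zero and infinity. In (3.15) take $t=0$ and $u=-\tau z$. Then $J_n$ changes by
$$-\vartheta Fz^2+2W\tau z+\lambda|\tau z|^\gamma+O(\ell)=-\vartheta Fz^2+o(F)<0,$$
a contradiction. ∎

*Proof of Theorem 3.4(ii).* Use the construction with $\rho=\gamma$ and $f_0=-g/G$. By Lemma 3.7, the regressors are a.s. bounded and $\liminf K_n=\lim_mK_{n_m}=K$.

Suppose that, at infinitely many times $n=n_m$, some $\lambda_n=t_n\sqrt{a_nL_n}$ produces the zero set $A^*$. Lemma 3.8 gives
$$1+o(1)\ge\frac{\Gamma_n(\lambda_n)}{\lambda_n}=(1+o(1))\sqrt{\frac{\Psi(t_n)}K}\ge(1+o(1))\sqrt{\frac{K^*}K}.$$
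This contradicts $K<K^*$. ∎

### 3.4. Comparison with related results

**Comparison with [3].** Theorem 3.4 concerns the same estimator and the same noise class as [3, Theorem 3.10]. It lowers the exponent in (1.1) to $\gamma$, for instance from $5/6$ to $1/2$ for the $L_{1/2}$ penalty. It also gives almost sure convergence and requires no moments of the regressors.

The theorem of [3] itself follows from the proof of Lemma 3.2, which is deterministic once $\sqrt{L_n}$ is replaced by $\|P_n^{-1/2}M_n\|$. Put $\bar b_n=\lambda_{\max}(EP_n)$. The hypotheses in [3] include
$$d_n=O_p(a_n),\qquad \sqrt{\bar b_n}=o(d_n),\qquad \bar b_n^{\gamma/2}(\bar b_n/d_n)^{2-\gamma}\ll\lambda_n\ll\sqrt{\bar b_n}$$
for some numbers $d_n$. Since $b_n$ and $\|M_n\|^2$ are $O_p(\bar b_n)$, the modified $r_n$ is $O_p(\sqrt{\bar b_n/d_n})$. So the conditions of Lemma 3.2(iii) hold in probability.

**Comparison with bridge estimation and thresholding.** The results of [5, 6] concern deterministic regressors and convergence in probability or in law. The logarithm and the factor $q-1$ in our threshold are produced by feedback. Thresholded LS [9] needs only $L_n=o(a_n)$. Theorem 3.4(ii) shows that no tuning of Algorithm 3.1 with fixed $\gamma$ can match this. Section 5.2 shows that a decreasing exponent can.

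## 4. The weighted $L_\gamma$ algorithm and its excitation threshold

### 4.1. The algorithm

**Algorithm 4.1** ([3]; [12] for $\gamma=\mu=1$). Fix $0<\gamma\le1$ and $\mu>0$. Compute the LS estimate $\theta_n$. Return a global minimizer $\hat\beta_n$ of (3.1) with
$$\omega_n(j)=\big(|\theta_n(j)|+\sqrt{L_n/a_n}\big)^{-\mu}.$$

### 4.2. Theoretical properties

**THEOREM 4.1.** *Let $\rho=\gamma/(1+\mu)$.*

*(i) Assume (A1), (A2) and $b_n^\rho L_n^{1-\rho}=o(a_n)$ a.s., and take $\lambda_n=\sqrt{a_nL_n}$. Then almost surely $\hat\beta_n$ has zero set $A^*$ for all large $n$, and $\|\hat\beta_n-\theta\|=O(\sqrt{L_n/a_n})$.*

*(ii) For every $K>0$ and $2\le q<p$, there is a system with i.i.d. Gaussian noise and $\liminf a_n/(b_n^\rho L_n^{1-\rho})=K$ a.s. on which, almost surely, no sequence $\{\lambda_n\}$ gives both set convergence and $\hat\beta_n\to\theta$.*

*Proof.* In both parts $L_n=o(a_n)$, and (3.3) gives $\|\theta_n-\theta\|=O(\sqrt{L_n/a_n})$. Hence $\omega_n(j)\to|\theta(j)|^{-\mu}$ for $j\le q$. For $j>q$ and some $c_0>0$,
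$$c_0(a_n/L_n)^{\mu/2}\le\omega_n(j)\le(a_n/L_n)^{\mu/2}.$$

(i) Here $r_n=2\sqrt{L_n}$, and
$$\frac{b_n^{\gamma/2}r_n^{2-\gamma}}{\lambda_n\min_{j>q}\omega_n(j)}=O\Big(\big(b_n^\rho L_n^{1-\rho}/a_n\big)^{(1+\mu)/2}\Big)\to0.$$
Apply Lemma 3.2(i) and (iii).

(ii) Use the system of Lemma 3.8, for which $G^2=\gamma^2\sum_{j\le q}|\theta(j)|^{2(\gamma-1-\mu)}$. Suppose both convergences hold, and write $\lambda_n=t_n\sqrt{a_nL_n}$. Along $\{n_m\}$, (3.14) and the upper bound on $\omega_n(p)$ give
$$(1+o(1))K^{(1+\mu)/2}\ge C_\gamma\frac{(2\bar\nu_\rho+Gt_n)^{2-\gamma}}{t_n}\ge C_\gamma G(2\bar\nu_\rho)^{1-\gamma}.$$
This is false if the non-zero entries of $\theta$ are chosen small enough. ∎

### 4.3. Comparison with related results

Assumptions (A3)(a) and (B1)(b) of [3, Theorem 4.3] imply the condition in (i) with the larger exponent $2/(2+\mu)$ in place of $\rho$. For $\gamma=\mu=1$, both [3] and [12] require $b_n^{2/3}L_n^{1/3}=o(a_n)$. Theorem 4.1 requires only $\sqrt{b_nL_n}=o(a_n)$, and shows that $o$ cannot be replaced by $O$.

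## 5. Applications

### 5.1. Hammerstein systems and self-tuning regulators

**COROLLARY 5.1.** *Assume (A1). Suppose that a.s. $b_n=O(n)$ and $\liminf a_n/n^\alpha>0$, where $\gamma<\alpha\le1$. Then Algorithm 3.1 with $\lambda_n=n^\kappa$ has almost sure set and parameter convergence whenever*
$$\frac\gamma2<\kappa<\frac{\alpha(2-\gamma)-\gamma}{2(1-\gamma)}.$$

*Proof.* The upper limit is at most $\alpha$, so $\lambda_n=o(a_n)$. The two inequalities give $b_n^{\gamma/2}r_n^{2-\gamma}=o(\lambda_n)$. Apply Lemma 3.2. ∎

For the Hammerstein systems of [3, Proposition 5.1], the eigenvalue bounds hold with $\alpha=1$. The range $\gamma/2<\kappa<1/2$ of [3, Theorem 5.2] thus widens to $\gamma/2<\kappa<1$, and convergence becomes almost sure.

For the self-tuning regulator with diminishing excitation, the bounds hold with some $\alpha\in(1/2,1)$ determined by the decay of the dither ([4], as stated in [3, Proposition 5.3]). Theorem 5.4 of [3] takes $\alpha=1-(1-\gamma)/(8-2\gamma)>7/8$. Corollary 5.1 allows every $\alpha>\gamma$, and hence every admissible dither when $\gamma\le1/2$.

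### 5.2. A growing number of regressors

Now let $\varphi_k(1),\varphi_k(2),\dots$ be an infinite list of $\mathcal F_k$-measurable regressors, and let $\theta$ have finite support $S$ of size $q\ge1$. At time $n$, Algorithm 3.1 uses an exponent $\gamma_n\in(0,\bar\gamma]$, with $\bar\gamma<1$, and the first $p_n$ regressors. These include $S$ for large $n$. Put
$$b_n^\circ=\max_{j\le p_n}P_n(j,j),\qquad \ell_n=\log(p_nb_n^\circ).$$
Let $a_n(m)$ be the minimum of $\|v\|_n^2$ over unit vectors with at most $m$ non-zero entries.

**(B1)** Either $p_n$ is constant and (A1), (A2) hold; or $b_n^\circ\to\infty$ a.s. and the adapted noise satisfies $E[e^{tw_{k+1}}\mid\mathcal F_k]\le e^{st^2/2}$ for some constant $s>0$ and all $t,k$.

The proof below uses a lower bound on the non-zero entries of a minimizer, an idea found in [1], and then bounds their number in the spirit of [11].

**THEOREM 5.2.** *Assume (B1). Given $c_n>0$, put*
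$$\lambda_n=c_n^{1-\gamma_n/2}\Big(\frac{b_n^\circ}{1-\gamma_n}\Big)^{\gamma_n/2},\qquad m_n=q+\Big\lfloor\frac{\lambda_n}{c_n}\Big(\frac12+\sum_{j\in S}|\theta(j)|^{\gamma_n}\Big)\Big\rfloor.$$
*Suppose that, almost surely,*
$$\ell_n=o(c_n),\qquad \gamma_n\lambda_n\to\infty,\qquad (b_n^\circ)^{\gamma_n}c_n^{1-\gamma_n}=o(a_n(m_n)).$$
*Then almost surely $\beta_n$ has support $S$ for all large $n$, and $\|\beta_n-\theta\|\to0$.*

*Proof.* **Step 1: the noise.** We show that a.s., for large $n$ and all $h\in\mathbb R^{p_n}$,
$$2M_n^Th\le\tfrac12\|h\|_n^2+C\sum_{j:h(j)\ne0}\big(\ell_n+\log(1+|h(j)|)\big). \tag{5.1}$$
In the first case of (B1), this follows from (3.3).

In the second case we use the classical method of mixtures. For each finitely supported $v$, the process $\exp\{(2M_n^Tv-\frac14\|v\|_n^2)/(8s)\}$ is a non-negative supermartingale. Consider $v=z/i$, with $i\ge1$ an integer and $z$ a finitely supported integer vector, and give it the weight $\pi(i,z)=i^{-2}\prod_{z(j)\ne0}(jz(j))^{-2}$. These weights are summable, so the weighted sum of the supermartingales is a.s. bounded. Thus, uniformly in $n,i,z$,
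$$2M_n^Tv\le\tfrac14\|v\|_n^2+8s\log(1/\pi(i,z))+O(1).$$
Signed coordinate vectors give $\max_{j\le p_n}|M_n(j)|=O(b_n^\circ+\ell_n)$. For $h\ne0$, take $i=\lceil p_nb_n^\circ\rceil$ and obtain $z$ by rounding $ih$ towards zero. Then $\sum_j|h(j)-v(j)|\le1/b_n^\circ$. Hence $\|h-v\|_n\le1$ and $M_n^T(h-v)=O(\ell_n)$, which proves (5.1).

**Step 2: the cost of a selected variable.** Drop the index $n$, except in $\|\cdot\|_n$. Let $\beta=\theta+h$ be a minimizer and put $Q_j=\lambda|\beta(j)|^\gamma$. If $\beta(j)\ne0$, multiply this entry by $t\ge0$. Up to a constant, the criterion becomes $P(j,j)\beta(j)^2t^2+\alpha t+Q_jt^\gamma$ for some $\alpha$. Its derivative vanishes at $t=1$, and its value there is at most its value at $t=0$. Therefore $b^\circ\beta(j)^2\ge(1-\gamma)Q_j$. By the definition of $\lambda$, this means $Q_j\ge c$.

**Step 3: conclusion.** Write $a=a_n(m_n)\le b^\circ$. The hypotheses give $c\le\lambda\le\lambda^2/c=o(a)$ for large $n$. Since $\log(1+x)\le x^\gamma/\gamma$, Step 2 shows that $\ell+\log(1+|\beta(j)|)=o(Q_j)$ uniformly over selected $j$. From $J(\beta)\le J(\theta)$ and (5.1),
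$$\tfrac12\|h\|_n^2+(1-o(1))\sum_jQ_j\le\lambda\Big(\sum_{j\in S}|\theta(j)|^\gamma+o(1)\Big).$$
Thus $h$ has at most $m_n$ non-zero entries, and $\|h\|^2=O(\lambda/a)\to0$.

Use $J(\beta)\le J(\theta)$ and (5.1) again, now with $h$ bounded:
$$\tfrac12a\|h\|^2+(1-o(1))\sum_{j\notin S}Q_j\le O(\lambda)\|h\|+O(\ell).$$
Hence $\sum_{j\notin S}Q_j=O(\lambda^2/a+\ell)=o(c)$. By Step 2, this sum is eventually zero. ∎

*Remark 5.3.* Suppose only that $\ell_n=o(a_n(2q))$. Choose $\ell_n\ll c_n\ll a_n(2q)$ and $\gamma_n=(c_n\ell_n)^{-1/2}$. Then $(b_n^\circ)^{\gamma_n}\to1$, $\lambda_n\sim c_n$, and $m_n=2q$ eventually, so Theorem 5.2 applies. This covers the Lai–Wei condition used in [9]. For sub-Gaussian noise it also covers $p_n>n$, where $P_n$ is singular. The tuning needs a lower bound on $a_n(2q)$, and no claim is made about computational cost in this regime.

## 6. Conclusion

The worst-case excitation threshold for set convergence of the $L_\gamma$ estimator under feedback is $K^*b_n^\gamma\log^{1-\gamma}b_n$, with $K^*$ given by (1.2). Adaptive weights replace the exponent $\gamma$ by $\gamma/(1+\mu)$. The lower bounds concern the class of systems with a given eigenvalue growth, so a particular system may need less excitation.

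Three questions remain open: the boundary case $\liminf K_n=K^*$, the exact order when $q=1$ (where $K^*=0$), and the exact constant for the weighted algorithm.
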